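# ON THE NUMBER OF EXTREME POINTS OF AN ARBITRARY BELIEF FUNCTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The credal set of a belief function on $n$ points may have $n!$ extreme points, while that of a p-box has only exponentially many. We determine what causes this difference. Given a permutation of the space, join the first element of each focal set to its second element. For every belief function, the degrees in these *runner-up graphs* give the $n$th root of the number of extreme points, up to a factor logarithmic in that root. Our main result concerns classes of belief functions closed under Dempster conditioning. Such a class has at most exponentially many extreme points if and only if its runner-up graphs have $O(n)$ arcs, and if and only if the extreme point attaining an upper expectation can be identified with $O(n)$ expected comparisons. We also show that two explicit configurations account for all such classes with $(n!)^{1-o(1)}$ extreme points. As an application, Dempster's combination of two p-boxes, on any two total orders, has fewer than $39^n$ extreme points, whereas three possibility measures can produce $(n!)^{1-o(1)}$. Finally, unless P = NP, no polynomial algorithm distinguishes belief functions with at most $(n!)^{\varepsilon}$ extreme points from those with at least $(n!)^{1-\varepsilon}$.

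## 1. INTRODUCTION

Many computations with imprecise probabilities run over the extreme points of a credal set, so the number of these points is a basic measure of the cost of a model. For belief functions on $n$ points it can be as large as $n!$ [5]. It drops to $2^{n-1}$ for possibility measures [17, 20]. Montes and Destercke [18] proved that its maximum for p-boxes is the $n$th Pell number, and maxitive p-boxes were studied in [19]. They also showed in [18] that the number depends only on the focal sets, and that it equals $n!$ exactly when all pairs are focal.

The same number is studied under other names. It counts the vertices of a hypergraphic polytope [1], and its logarithm is the space needed to encode range maximum queries, which is known for several geometric families of ranges [7, 10]. When all focal sets are pairs, it counts the acyclic orientations of a graph, and is within a factor $e^n$ of $\prod_v(1+\deg v)$ [9, 13]. For $q$ arbitrary focal sets there is Fredman's bound $\binom{n+q-1}{n-1}$, reported in [11], which also follows from the counting vectors of [18]. This bound is already super-exponential for intervals, where the true number is exponential.

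These results leave a general question open: which arrangements of focal sets keep the number of extreme points exponential? To our knowledge, no characterization was known, nor any estimate that is accurate for all belief functions.

We provide both. In Section 2 we introduce runner-up graphs and obtain a two-sided estimate for every belief function (Theorem 7). Section 3 contains the main result, which characterizes exponential growth among the classes closed under conditioning (Theorem 13). Section 4 does the same for nearly factorial growth. Section 5 treats combinations of p-boxes, and Section 6 shows that even a very rough count is NP-hard in general.

## 2. EXTREME POINTS AND RUNNER-UP GRAPHS

The counting vectors of [18] record how many focal sets give their mass to each element. We shall record instead how many different elements come second in those sets.

**2.1. Basic definitions.** Let $\mathcal X=\{x_1,\dots,x_n\}$. A basic probability assignment $m$ is a probability distribution on the non-empty subsets of $\mathcal X$, and its support $\mathcal F$ is the family of *focal sets*. It defines the belief function $\mathrm{Bel}(A)=\sum_{E\subseteq A}m(E)$ and the credal set of all probabilities $P\ge \mathrm{Bel}$.

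We regard a permutation $\sigma$ as a list of the elements of $\mathcal X$. The words *first*, *precedes* and *follows* refer to this list. The *allocation* $a_\sigma$ sends each focal set to its first element. The extreme points of the credal set are exactly the probabilities [3, 5]
$$P_\sigma(\{x\})=\sum_{E:\,a_\sigma(E)=x}m(E).$$
The next fact is known [1, 18].

**Lemma 1.** *We have $P_\sigma=P_\tau$ if and only if $a_\sigma=a_\tau$. If $f:\mathcal X\to\mathbb R$ is non-increasing along $\sigma$, then $P_\sigma$ maximizes the expectation of $f$ over the credal set. It is the only maximizer if $f$ is injective.*

*Proof.* We have $\sum_E m(E)f(a_\tau(E))\le\sum_E m(E)f(a_\sigma(E))$ term by term. For injective $f$, equality forces $a_\tau=a_\sigma$. All the claims follow. $\square$

The number of extreme points is therefore the number $N(\mathcal F)$ of distinct allocations. It cannot decrease when focal sets are added.

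The *trace* of $\mathcal F$ on $Y\subseteq\mathcal X$ is $\mathcal F_Y=\{E\cap Y: E\in\mathcal F\}\setminus\{\emptyset\}$. When non-empty, it is the family of focal sets obtained by Dempster conditioning on $Y$. We put $N(\emptyset)=1$. Listing $Y$ first shows that $N(\mathcal F_Y)\le N(\mathcal F)$.

A *model* will mean a class of belief functions on finite spaces that is closed under Dempster conditioning, the result of conditioning on $Y$ being viewed on the space $Y$. Possibility measures, p-boxes and random intervals are models.

*Definition 2.* The *runner-up graph* $G_\sigma(\mathcal F)$ has vertex set $\mathcal X$. It has one arc $v\to u$ whenever some focal set, called a *witness*, has $v$ as its first element and $u$ as its second. We write $d_v^\sigma$ for the number of arcs leaving $v$, and $d^\sigma_v(U)$ for the number of these that end in $U$.

We keep the symbol $\sigma$ for the induced permutation of a subset. An arc of $G_\sigma(\mathcal F)$ with both ends in $Y$ is also an arc of $G_\sigma(\mathcal F_Y)$.

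*Example 3.* Let all intervals $[x_i,x_j]$ be focal. If $v\to u$, every point lying between $v$ and $u$ follows $u$ in $\sigma$. So $v$ is the nearest point, on its side of $u$, that precedes $u$. There are thus at most $2n$ arcs, although there are $n(n+1)/2$ focal sets. In this case $G_\sigma$ is the horizontal visibility graph of [16]. ♦

**2.2. Extreme point characterization.** We now show that every extreme point can be recovered from a degree vector, without knowing the graph.

---

**Algorithm 1:** Recovering a permutation from a degree vector

**Input:** $\mathcal F$ and a vector $(d_v)_{v\in\mathcal X}$

1. Set $Y\leftarrow\mathcal X$, and $r_v\leftarrow0$ for all $v$.
2. For $i=n,n-1,\dots,1$:
   - put in position $i$ the element $y\in Y$ of smallest index with $r_y=d_y$;
   - for each $v\in Y\setminus\{y\}$ with $\{v,y\}\in\mathcal F_Y$, increase $r_v$ by one;
   - remove $y$ from $Y$.

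---

**Proposition 4.** *Every extreme point equals $P_\sigma$ for some $\sigma$ such that Algorithm 1 returns $\sigma$ on input $d^\sigma$. In particular, $N(\mathcal F)$ is at most the number of distinct vectors $d^\sigma$.*

*Proof.* Fix an allocation $a=a_\tau$. Call $y\in Y$ *free in $Y$* if no focal set $E$ satisfies both $a(E)=y$ and $|E\cap Y|\ge2$. Every non-empty $Y$ has a free element, namely its last element in $\tau$.

Starting from $Y=\mathcal X$, repeatedly remove the free element of smallest index. Let $\sigma$ list the elements in the reverse order of removal. When $a(E)$ is removed, all other elements of $E$ are already gone. Hence $a_\sigma=a$.

Run the algorithm on $d^\sigma$, and suppose that its choices so far agree with these removals. Then $Y$ is an initial segment of $\sigma$. There is an arc $v\to u$ exactly when some focal set meets the initial segment ending at $u$ in $\{v,u\}$. So, for $v\in Y$, the counter $r_v$ is the number of arcs from $v$ to $\mathcal X\setminus Y$.

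It follows that $r_y=d^\sigma_y$ if and only if no focal set with first element $y$ has its second element in $Y$. This says precisely that $y$ is free in $Y$. The next choice therefore agrees as well. $\square$

**Corollary 5.** *If every $G_\sigma(\mathcal F)$ has at most $Kn$ arcs, then $N(\mathcal F)\le (e(K+1))^n$.*

*Proof.* There are $\binom{n+\lfloor Kn\rfloor}{n}\le(e(K+1))^n$ non-negative integer vectors of length $n$ with sum at most $Kn$. $\square$

**2.3. The number of extreme points of a belief function.** Conversely, large degrees produce many extreme points.

**Lemma 6.** *For every $\sigma$ and all disjoint $U,M\subseteq\mathcal X$,*
$$N(\mathcal F_{U\cup M})\ge\prod_{v\in M}\bigl(1+d_v^\sigma(U)\bigr).$$

*Proof.* Restrict $\sigma$ and all witnesses to $U\cup M$. For $v\in M$, let $u_1,\dots,u_d$ be the ends of its $d=d_v^\sigma(U)$ arcs into $U$, in order of appearance, and choose $j_v\in\{0,\dots,d\}$. Leave $v$ in place if $j_v=0$, and otherwise move it directly behind $u_{j_v}$. Do this for all $v\in M$ at once, ordering arbitrarily the elements sent to the same place.

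An element that followed some $u\in U$ still follows it. So in the witness of $v\to u_i$, all elements other than $v$ and $u_i$ still follow $u_i$. The first element of this witness is now $u_i$ if $i\le j_v$, and $v$ otherwise. The new allocation thus determines every $j_v$. $\square$

**Theorem 7.** *For an arbitrary belief function on $n$ points, let*
$$\lambda=\max_\sigma\prod_{v\in\mathcal X}(1+d_v^\sigma)^{1/n}.$$
*Then*
$$\frac{\lambda}{e(1+\ln\lambda)}\ \le\ N(\mathcal F)^{1/n}\ \le\ e\lambda(1+\ln\lambda).$$
*In particular, $\ln N(\mathcal F)\sim n\ln\lambda$ along any sequence of belief functions with $N(\mathcal F)^{1/n}\to\infty$.*

*Proof.* Put $L=\ln\lambda$. If $L=0$, all focal sets are singletons and $N(\mathcal F)=1$. Assume $L>0$.

**Upper bound:** Let $s=1+1/L$. Every vector $d^\sigma$ contributes at least one to the sum below, so Proposition 4 gives
$$N(\mathcal F)\le\sum_{d\in\mathbb Z_{\ge0}^n}\left(\frac{\lambda^n}{\prod_v(1+d_v)}\right)^{s}=\Bigl(\lambda^s\sum_{j\ge1}j^{-s}\Bigr)^n\le\bigl(e\lambda(1+L)\bigr)^n.$$

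**Lower bound:** Put each element in $U$ independently with probability $p=1/(1+L)$, and let $M=\mathcal X\setminus U$. A binomial variable $T$ with parameters $d,p$ satisfies
$$\mathbb E\frac1{1+T}=\frac{1-(1-p)^{d+1}}{p(d+1)}\le\frac1{p(d+1)}.$$
By Jensen's inequality, $\mathbb E\ln(1+T)\ge\ln(p(d+1))$. The event $v\in M$ is independent of $d_v^\sigma(U)$. Taking logarithms and expectations in Lemma 6, for a permutation attaining $\lambda$, we get
$$\frac1n\ln N(\mathcal F)\ge(1-p)(L+\ln p)\ge L-1-\ln(1+L).\qquad\square$$

*Remark 8.* The denominator in the lower bound cannot be replaced by a constant. Take $n=2k$ points $u_1,\dots,u_k,v_1,\dots,v_k$, with all pairs $\{u_i,u_j\}$ and all sets $\{v_i,u_1,\dots,u_j\}$ focal. The list $v_1,\dots,v_k,u_k,\dots,u_1$ gives $\lambda^n\ge k!(k+1)^k$.

For a uniformly random ordering of the $u_j$, let $R$ be the number of distinct first elements of the sets $\{u_1,\dots,u_j\}$. Then $N(\mathcal F)\le k!\,\mathbb E(1+R)^k$. The variable $R$ counts records, so $\mathbb E(k+1)^R=\prod_{i=1}^k(k+i)/i\le4^k$. Using $x^k\le(k/(et))^ke^{tx}$ with $t=\ln(k+1)$, we find $N(\mathcal F)^{1/n}=O(\lambda/\sqrt{\ln n})$. ♦

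## 3. MODELS WITH EXPONENTIALLY MANY EXTREME POINTS

Theorem 7 controls the geometric mean of the degrees. This still allows a few elements of very large degree to carry a superlinear number of arcs. We shall see that this cannot happen if the number of extreme points stays exponential under conditioning. Define
$$\nu(\mathcal F)=\max_{Y\neq\emptyset}N(\mathcal F_Y)^{1/|Y|},\qquad \kappa(\mathcal F)=\max_{Y\ne\emptyset,\ \sigma}\frac{\text{number of arcs of }G_\sigma(\mathcal F_Y)}{|Y|}.$$

**3.1. Properties of belief functions with few extreme points.** In the next two lemmas, $c\ge4$ is an integer such that
$$N(\mathcal F_Y)\le c^{|Y|/2}\quad\text{for all }Y\subseteq\mathcal X.\tag{1}$$
This assumption passes to traces. Both proofs use the sampling technique of Clarkson and Shor [4].

**Lemma 9.** *Assume (1).*

*(a) If $U,M$ are disjoint and $d^\sigma_v(U)\ge c$ for all $v\in M$, then $|M|\le|U|$, strictly if $M\neq\emptyset$.*

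*(b) For $Y\subseteq\mathcal X$ and an integer $k\ge2$, at most $6ck|Y|$ pairs are contained in members of $\mathcal F_Y$ of size at most $k$.*

*Proof.* (a) Lemma 6 gives $(c+1)^{|M|}\le c^{(|U|+|M|)/2}$.

(b) We first claim that, for any $W$, the graph formed by the two-element members of $\mathcal F_W$ has at most $2c|W|$ edges. Otherwise it has a non-empty subgraph of minimum degree above $2c$. In a maximum cut of that subgraph, every vertex has at least $c$ neighbours on the other side. Listing the larger side first contradicts (a).

Now put each element of $Y$ in $W$ independently with probability $1/k$. Each pair counted in (b) becomes a member of $\mathcal F_W$ with probability at least $k^{-2}(1-1/k)^{k-1}\ge1/(ek^2)$. The number of such pairs is therefore at most $ek^2\cdot2c|Y|/k\le6ck|Y|$. $\square$

Fix $\sigma$ and an integer $k\ge2$. Call $u$ a *partner* of $v$ if $v$ precedes $u$ and both lie among the first $k$ elements of some focal set. A set with fewer than $k$ elements is taken whole. Call $v$ *heavy* if it has at least $D=256ck^2$ partners.

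**Lemma 10.** *Under (1), there are at most $n/k$ heavy elements.*

*Proof.* Independently for each element, put it in $M$ with probability $1/(32k)$, put it in $U$ with probability $1/(64k^2)$, and discard it otherwise. An element is kept with probability at most $1/(16k)$.

Let $v$ be heavy, and condition on $v\in M$. Fix $D$ partners of $v$, each with a focal set as in the definition. The number of them in $U$ is binomial with mean $4c$. By Chebyshev's inequality, it is below $2c$ with probability at most $1/c\le1/4$.

Call such a partner $u\in U$ *spoiled* if some element other than $v$ that precedes $u$ in its focal set is kept. The expected number of spoiled partners is at most $4c\cdot k/(16k)=c/4$. By Markov's inequality, there are $c$ or more of them with probability at most $1/4$.

An unspoiled partner in $U$ gives an arc $v\to u$ of $G_\sigma(\mathcal F_{U\cup M})$. So, with conditional probability at least $1/2$, the element $v$ has at least $c$ arcs into $U$ in this graph. By Lemma 9(a), at most $|U|$ elements of $M$ have this property. If $h$ is the number of heavy elements, taking expectations gives $h/(64k)\le n/(64k^2)$. $\square$

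**Theorem 11.** *Every belief function satisfies*
$$\nu(\mathcal F)\le e(\kappa(\mathcal F)+1)\qquad\text{and}\qquad\kappa(\mathcal F)\le2^{36}\nu(\mathcal F)^{10}.$$

*Proof.* The first inequality is Corollary 5 applied to each trace. For the second, the idea is to compare a densest runner-up graph with the graph of a much smaller trace.

Write $\nu,\kappa$ for the two parameters. Let $c=\max(4,\lceil\nu^2\rceil)\le4\nu^2$, so that (1) holds. Replacing $\mathcal F$ by a trace, we may assume that $G_\sigma(\mathcal F)$ has exactly $\kappa n$ arcs. Every $G_\sigma(\mathcal F_Z)$ has at most $\kappa|Z|$ arcs.

Set $k=16c$, and let $B$ be the set of heavy elements. Form $Z$ by adding to $B$ each other element independently with probability $1/k$. By Lemma 10, $\mathbb E|Z|\le2n/k$. Fix in advance a witness $E$ for each arc $v\to u$. We distinguish four cases.

**Case 1:** $v\notin B$. Since $u$ is a partner of $v$, there are at most $Dn$ such arcs.

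**Case 2:** $v\in B$ and $u\in Z$. These are arcs of $G_\sigma(\mathcal F_Z)$, so there are at most $\kappa|Z|$.

**Case 3:** $v\in B$, $|E|\ge k$, and the elements in positions $2,\dots,k$ of $E$ all lie outside $Z$. A given arc falls in this case with probability at most $(1-1/k)^{k-1}\le1/2$. The expected number of such arcs is at most $\kappa n/2$.

**Case 4:** all remaining arcs. Here $v\in B$ and $u\notin Z$. Define the *anchor* $w$ of the arc as the second element of $E\cap Z$, or as a symbol $*$ if $E\cap Z=\{v\}$. As we are not in Case 3, either $w=*$ and $|E|<k$, or $w$ is among the first $k$ elements of $E$. In the latter situation $w$ is a partner of $u$.

Group these arcs by anchor, and let $V_w$ and $U_w$ be the sets of their initial and terminal vertices in group $w$. An element outside $Z$ has at most $D-1$ partners. Also, if $v\in V_w$ and $w\ne*$, then $v\to w$ is an arc of $G_\sigma(\mathcal F_Z)$. Hence
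$$\sum_w|U_w|\le Dn,\qquad\sum_w|V_w|\le(\kappa+1)|Z|.\tag{2}$$

Consider one group. The elements of $V_w$ with fewer than $c$ arcs in the group account for at most $c|V_w|$ arcs. Let $V'_w$ consist of the other elements of $V_w$. Lemma 9(a) gives $|V'_w|\le|U_w|$, so $W=U_w\cup V'_w$ has at most $2|U_w|$ elements.

Each witness in the group meets $W$ in fewer than $k$ elements. This is clear for $w=*$. For $w\neq*$, all of $W$ precedes $w$, and $w$ is among the first $k$ elements of the witness. By Lemma 9(b), at most $12ck|U_w|$ arcs of the group leave $V'_w$. With (2), Case 4 contains at most $c(\kappa+1)|Z|+12ckDn$ arcs.

Add the four cases, take expectations and divide by $n$:
$$\kappa\le D+\frac{2\kappa}k+\frac\kappa2+\frac{2c(\kappa+1)}k+12ckD\le\frac34\kappa+13ckD.$$
Therefore $\kappa\le52ckD=52\cdot2^{20}c^5\le2^{36}\nu^{10}$. $\square$

**3.2. Computing expectation bounds.** Given $f:\mathcal X\to\mathbb R$, let $\sigma$ list the space by decreasing value of $f$, with ties broken by index. By Lemma 1, $P_\sigma$ attains the upper expectation of $f$. Lower expectations are obtained from $-f$. Finding $P_\sigma$ by sorting takes on the order of $n\log n$ comparisons.

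We consider randomized algorithms that know $\mathcal F$, access $f$ only by comparing two of its values, and always return a maximizing extreme point. Only comparisons are counted.

We use the following theorem of Goddard, Kenyon, King and Schulman [9, Theorem 3.3]: the maxima of at most $n$ given non-empty subsets of $n$ keys can be found with $O(n)$ expected comparisons. The same holds for minima. The double recursion in Algorithm 2 is modelled on that of Karger, Klein and Tarjan [14].

---

**Algorithm 2:** Finding the first element of every member of $\mathcal F_Y$

**Input:** $Y\subseteq\mathcal X$, and the fixed integer $t=\lfloor4\kappa(\mathcal F)\rfloor+1$

1. If $|Y|\le1$, return the trivial answer.
2. Put each element of $Y$ in $R$ independently with probability $1/4$. By a recursive call on $R$, find the first element $r(E)$ of $E\cap R$ for every $E\in\mathcal F_Y$ meeting $R$.
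3. For $v\in Y\setminus R$, let $S_v=\{r(E):v\in E,\ E\cap R\ne\emptyset\}$. Repeat $t$ times: find by [9] the last element of each non-empty $S_v$, compare it with $v$, and delete it from $S_v$.
4. Let $H$ be the set of those $v$ found to precede $t$ deleted elements of $S_v$. Make a recursive call on $R\cup H$.
5. The *candidates* of $E\in\mathcal F_Y$ are the first element of $E\cap(R\cup H)$, if any, and the elements of $E\setminus(R\cup H)$ that precede all of $E\cap R$. Compare once each pair of elements that are candidates of a common set. Return the first candidate of each set.

---

**Proposition 12.** *Started on $\mathcal X$, Algorithm 2 finds $a_\sigma$ with $O((\kappa(\mathcal F)+1)n)$ expected comparisons.*

*Proof.* Let $v\in Y\setminus(R\cup H)$. In Step 3, either $S_v$ is exhausted, or $v$ follows a deleted element and hence follows all the remaining ones. So the position of $v$ relative to each relevant $r(E)$ is known, and the candidates can be identified. The first element of $E$ is always a candidate, which proves correctness.

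Write $\kappa=\kappa(\mathcal F)$. Step 3 costs $O(t|Y|)$ expected comparisons. For Step 5, two candidates $u,v$ of $E$ are the first two elements of $E\cap(R\cup\{u,v\})$. They are therefore adjacent in $G_\sigma(\mathcal F_{R\cup\{u,v\}})$. This last event depends only on $R\setminus\{u,v\}$, so its probability is $16$ times the probability that $u,v$ are adjacent vertices of $G_\sigma(\mathcal F_R)$. Step 5 thus costs at most $16\kappa\,\mathbb E|R|=4\kappa|Y|$ expected comparisons.

For $v\in Y$, let $t_v$ be the number of arcs leaving $v$ in $G_\sigma(\mathcal F_{R\cup\{v\}})$. The same argument gives $\sum_v\mathbb E t_v\le4\kappa\,\mathbb E|R|=\kappa|Y|$. Every $v\in H$ has $t_v\ge t$, so $\mathbb E|H|\le|Y|/4$.

The two recursive calls therefore have expected total size at most $3|Y|/4$. The sizes of all calls add up to at most $4n$ in expectation. This proves almost sure termination and the bound. $\square$

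**3.3. The characterization.** We can now state the main result.

**Theorem 13.** *For a class of belief functions closed under Dempster conditioning, the following are equivalent.*

1. *There is a constant $C$ such that every member on $n$ points has at most $C^n$ extreme points.*
2. *There is a constant $K$ such that every runner-up graph of every member on $n$ points has at most $Kn$ arcs.*
3. *There is a constant $K'$ such that, for every member on $n$ points, a randomized algorithm finds an extreme point attaining the upper expectation of any function with at most $K'n$ expected comparisons.*

*Proof.* By closure under conditioning, the first statement says that $\nu$ is bounded on the class, and the second that $\kappa$ is. They are equivalent by Theorem 11. The second implies the third by Proposition 12.

Assume the third. By Lemma 1, there are $N(\mathcal F)$ injective functions whose unique maximizers are all different. For a uniformly random one among them, any correct binary decision tree has average depth at least $\log_2N(\mathcal F)$. Averaging over the random choices of the algorithm gives $N(\mathcal F)\le2^{K'n}$. $\square$

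## 4. MODELS WITH ALMOST $n!$ EXTREME POINTS

We turn to the other end of the scale. On $2t$ distinct points $v_1,\dots,v_t,u_1,\dots,u_t$, consider the families
$$\mathcal A_t=\bigl\{\{v_i,u_j\}:i,j\le t\bigr\},\qquad\mathcal B_t=\bigl\{\{v_i,u_1,\dots,u_j\}:i,j\le t\bigr\}.$$
We say that $\mathcal F$ *contains* one of them if it is a subfamily of the trace of $\mathcal F$ on some $2t$ points, suitably labelled.

**Theorem 14.** *A class of belief functions closed under Dempster conditioning satisfies exactly one of the following.*

1. *There are $C,\delta>0$ such that every member on $n$ points has at most $C^n(n!)^{1-\delta}$ extreme points.*
2. *For every $t$, some member contains $\mathcal A_t$ or $\mathcal B_t$.*

*In the second case, the maximal number of extreme points of a member on $n$ points is $(n!)^{1-o(1)}$.*

*Proof.* Assume the second statement. Take $t=n$ and $1\le k<n$, and condition on the points $v_1,\dots,v_{n-k},u_k,\dots,u_1$. When they are listed in this order, every $v_i$ has an arc to every $u_j$. By Lemma 6, the resulting belief function has at least
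$$(k+1)^{n-k}\tag{3}$$
extreme points. For $k=\lfloor n/\ln n\rfloor$ this is $(n!)^{1-o(1)}$, so the first statement fails.

Now assume that, for some $t$, no member contains $\mathcal A_t$ or $\mathcal B_t$. By Ramsey's theorem, choose $s\ge2t$ such that every colouring of the pairs of an $s$-element set with $4^t$ colours has a monochromatic $t$-element subset. We claim that no runner-up graph, with directions ignored, contains the complete bipartite graph $K_{2s,2s}$.

Suppose that one does. Read $\sigma$ until $s$ vertices of one side have appeared, and call them $v_1,\dots,v_s$. At least $s$ vertices of the other side are still to come. Call $s$ of them $u_s,\dots,u_1$, in order of appearance. Let $E_{ij}$ be a witness of $v_i\to u_j$. Among the chosen points, it contains $v_i$, $u_j$, and possibly some $u_h$ with $h<j$, but nothing else.

Colour each pair $h<j$ with the set $\{i\le2t:u_h\in E_{ij}\}$. Take $t$ indices all of whose pairs have the same colour $I$. If $|I|\ge t$, the corresponding $u_j$ and $t$ points $v_i$ with $i\in I$ carry $\mathcal B_t$. Otherwise, these $u_j$ and $t$ points $v_i$ with $i\in\{1,\dots,2t\}\setminus I$ carry $\mathcal A_t$. This contradiction proves the claim.

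By the Kővári–Sós–Turán theorem [15], a graph on $n$ vertices without $K_{2s,2s}$ has at most $C_0n^{2-\delta}$ edges, where $\delta=1/(2s)$ and $C_0$ depends only on $s$. Corollary 5 and the inequality $n^n\le e^nn!$ give the first statement. $\square$

Thus focal pairs, which decide whether the number is exactly $n!$ [18, Proposition 4], are only one of two reasons for it to be close to $n!$. The family $\mathcal B_t$ is a different reason, since the two-element members of any of its traces form a star.

## 5. COMBINATIONS OF P-BOXES

A belief function is a p-box for a total order on $\mathcal X$ when its focal sets are intervals that can be listed so that both endpoints are non-decreasing [6, 18]. Every possibility measure, having nested focal sets, is a p-box for a suitable order.

The focal sets of a Dempster combination are the non-empty intersections of focal sets of the sources. Two sources can produce quadratically many of them, and counting vectors then give no exponential bound. For two possibility measures, such a bound follows from the encoding of two-sided range maxima in [7, Lemma 5]. Runner-up graphs handle all pairs of p-boxes.

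**Theorem 15.** *Consider two p-boxes on $\mathcal X$, for two arbitrary total orders. Suppose that every member of $\mathcal F$ is the intersection of a focal set of the first with a focal set of the second. Then every $G_\sigma(\mathcal F)$ has at most $13n$ arcs, and $N(\mathcal F)<39^n$.*

*Proof.* The focal sets of the first p-box occur in a sequence of intervals $\emptyset=E_0,E_1,\dots,E_{2n}=\emptyset$ in which, at each step, one element enters on the right or leaves on the left, and every element enters once and leaves once. To obtain it, pass from each focal set to the next by advancing the right endpoint and then the left one. Let $E'_0,\dots,E'_{2n}$ be such a sequence for the second p-box.

Fix $\sigma$. Let $T(i,j)$ be the set of the first two elements of $E_i\cap E'_j$, or the whole intersection if it is smaller. For each arc $v\to u$, choose $(i,j)$ with $T(i,j)=\{v,u\}$ and $i+j$ minimal. Distinct arcs get distinct pairs, and each chosen pair satisfies $i,j\ge1$ and
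$$T(i-1,j)\ne T(i,j)\ne T(i,j-1).\tag{4}$$
We count the pairs satisfying (4).

Let $x$ be the element that moves at step $i$ of the first sequence, and $y$ the one that moves at step $j$ of the second. By (4), $x\in E'_j$ and $y\in E_i$. Moreover, each of $x,y$ is preceded in $\sigma$ by at most one element of $E_i\cap E'_j$.

If $x=y$, both steps are the entry steps of this element. This gives at most $n$ pairs.

Suppose that $y$ precedes $x$. Fix $i$, and let $H$ be the set of elements of $E_i$ that precede $x$. Then $y\in H$ and $|H\cap E'_j|\le1$. With left and right referring to the second order, there are two possibilities.

- If $y$ enters at step $j$, then $E'_j$ contains the whole interval from $x$ to $y$. So $y$ is the nearest element of $H$ to the right of $x$.
- If $y$ leaves at step $j$, then $E'_j$ contains all points strictly between $y$ and $x$. So $y$ is one of the two nearest elements of $H$ to the left of $x$.

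Each $i$ therefore allows at most three values of $j$, giving at most $6n$ pairs. The case in which $x$ precedes $y$ is symmetric. There are at most $13n$ arcs in all, and Corollary 5 gives $N(\mathcal F)\le(14e)^n<39^n$. $\square$

This applies to bivariate models of the kind proposed for study in [18], when their focal sets are products of focal sets of two marginal p-boxes. Indeed, the cylindrical extension of a p-box is a p-box for a lexicographic order, and traces of p-boxes are p-boxes. Conditioning such a joint belief function on any event with $n$ points thus leaves fewer than $39^n$ extreme points. With three sources the situation changes completely.

*Example 16.* Let $\mathcal X$ be the disjoint union of $U=\{u_1,\dots,u_k\}$ and $V=\{v_1,\dots,v_{n-k}\}$. Consider the three possibility measures whose chains of focal sets are
$$\bigl(U\cup\{v_1,\dots,v_i\}\bigr)_i,\qquad\bigl(U\cup\{v_i,\dots,v_{n-k}\}\bigr)_i,\qquad\bigl(V\cup\{u_1,\dots,u_j\}\bigr)_j.$$
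Every set $\{v_i,u_1,\dots,u_j\}$ is focal for their Dempster combination. The bound (3) applies, and gives $(n!)^{1-o(1)}$ extreme points for $k=\lfloor n/\ln n\rfloor$. ♦

## 6. COUNTING THE EXTREME POINTS OF A BELIEF FUNCTION

One may ask whether the maximum in Theorem 7 can be replaced by an expression that is easy to evaluate. When all focal sets are pairs this is possible, and a randomized approximation scheme has recently been announced [22]. For 0/1 polytopes given by inequalities, approximate vertex counting is known to be hard [12]. For belief functions, even the exponent is out of reach.

We use the theorem of Håstad, as derandomized by Zuckerman [21]: for fixed $0<\eta<1/2$, unless P = NP, no polynomial algorithm distinguishes graphs on $s$ vertices with independence number at most $s^\eta$ from those with independence number at least $s^{1-\eta}$. The use of a graph power below follows an idea of Chalermsook, Laekhanukit and Nanongkai [2].

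**Theorem 17.** *Fix $0<\varepsilon<1/2$. Unless P = NP, no polynomial algorithm, given the list of focal sets, distinguishes $N(\mathcal F)\le(n!)^\varepsilon$ from $N(\mathcal F)\ge(n!)^{1-\varepsilon}$.*

*Proof.* Fix an integer $r\ge3$ with $2/(r+1)<\varepsilon$. Consider a graph with vertex set $V$, $|V|=s$, and independence number $\alpha$. Let $U=V^r$, let $M$ consist of $s^{r+1}$ further points, and put $\mathcal X=U\cup M$. For $y\in U$ define
$$A_y=\{y\}\cup\{z\in U:z_i\text{ is adjacent to }y_i\text{ for some }i\}.$$
The focal sets are the sets $\{v\}\cup A_y$ with $v\in M$ and $y\in U$. The construction takes polynomial time, and $\ln n!\sim(r+1)|M|\ln s$ as $s\to\infty$.

Let $I$ be a maximum independent set. List $M$ first, then $I^r$, then the remaining points. Since $A_y\cap I^r=\{y\}$ for $y\in I^r$, every point of $M$ has an arc to every point of $I^r$. By Lemma 6,
$$N(\mathcal F)\ge\alpha^{r|M|}.$$

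For an upper bound, fix an ordering of $U$, and let $Q$ be the set of first elements of the sets $A_y$. The first element of $A_y$ is either $y$ itself or the first element of one of the $rs$ sets $\{z\in U:z_i\text{ is adjacent to }b\}$, where $i\le r$ and $b\in V$.

If $y\ne y'$ are each first in their own set, they have no adjacent coordinates $y_i,y'_i$, for otherwise each would lie in the set of the other. So every coordinate projection of these points is an independent set, and there are at most $\alpha^r$ of them. Hence $|Q|\le\alpha^r+rs$. An allocation is determined by the ordering of $U$ and the position of each $v\in M$ relative to $Q$. Therefore
$$N(\mathcal F)\le|U|!\,(\alpha^r+rs+1)^{|M|}.$$

If $\alpha\ge s^{1-1/r}$, the first bound gives $\ln N(\mathcal F)/\ln n!\ge(r-1)/(r+1)-o(1)$. If $\alpha\le s^{1/r}$, the second gives $\ln N(\mathcal F)/\ln n!\le1/(r+1)+o(1)$. For large $s$, these ratios are above $1-\varepsilon$ and below $\varepsilon$, respectively. The result follows from [21] with $\eta=1/r$. $\square$

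## 7. CONCLUSIONS

The number of extreme points of a belief function is governed by the pairs that can come first and second in its focal sets. These pairs give a two-sided estimate for every belief function. For classes closed under conditioning, their sparsity is equivalent both to an exponential number of extreme points and to a linear number of expected comparisons for expectation bounds. By Lemma 1, the results apply equally to the vertices of hypergraphic polytopes. They also characterize the trace-closed classes of set systems whose range maxima can be encoded in $O(n)$ bits.

Several questions remain. We have not tried to optimize the exponent $10$ in Theorem 11 or the constant $39$ in Theorem 15. Proposition 12 bounds comparisons only, and it would be useful to know for which models the total running time can be linear. Finally, our arguments rely on focal sets, and we do not know a corresponding characterization for 2-monotone lower probabilities or for bivariate p-boxes that are not belief functions.
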